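# Autoregressive Order Estimation for Noninvertible Unit Root Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lag length selected by information criteria for a vector unit root process that has moving average zeros on the unit circle, or deterministic components that the fitted autoregression neglects. Both defects are measured by one integer $\kappa$, a sum of squared partial multiplicities. For an $s$-dimensional process with $\kappa>0$, the AIC order is centered at $\sqrt{\kappa T}/s$, and its deviation from this value, divided by $(6\kappa T/s^4)^{1/3}$, converges to Chernoff's distribution. No other characteristic of the process enters. The corresponding result holds for BIC and related criteria. We also derive the limit law when the zeros approach the unit circle at rate $T^{-1/2}$.

*JEL Classification:* C13, C32, C52

*Keywords:* Unit Roots, Noninvertibility, Overdifferencing, Information Criteria, Cube Root Asymptotics

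## 1 Introduction

This paper derives the limit distribution of the estimated order in autoregressive approximations of noninvertible unit root processes. Its starting point is the work of Bauer and Wagner (n.d.), henceforth BW, on multiple frequency I(1), or MFI(1), processes. BW show that information criteria behave for such a process as they do for an associated stationary process. In the VARMA case the BIC order grows like $\log T$.

Two conditions are needed for this. Deterministic components must be included in the regression unless the stochastic trends absorb them (their Assumption 3), and the associated stationary process must be invertible (their Assumption 4). BW give a bivariate I(1) process that violates the second condition, and note that such processes form a thin set. We ask which lag length is selected when either condition fails, and what happens close to the thin set.

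For finite order autoregressions the limit distribution of the AIC order is due to Shibata (1976), and to Tsay (1984) in the presence of unit roots. When the order is infinite, the literature provides first order results: efficiency, oracle inequalities and equivalence of the selected order to a deterministic sequence. See Shibata (1980), Hannan and Deistler (1988, Section 7.4), Ing and Wei (2005), Ing, Sin and Yu (2012) and Jirak and Köstenberger (2024). These results require the spectral density of the suitably differenced process to be bounded away from zero, and they search over $o(T^{1/2})$ lags. Poskitt (2007) admits noninvertible scalar stationary processes, again with fewer than $T^{1/2}$ lags. We know of no limit distribution for the selected order in the noninvertible case, even for differenced white noise.

Three further lines of work are related. First, polynomial zeros of a scalar spectral density make the excess prediction variance with $p$ lags of order $1/p$; see the survey of Babayan and Ginovyan (2022). Sums of squared orders of zeros are familiar from Fisher–Hartwig asymptotics (Widom, 1973). Second, Ng and Perron (2001) show that lag lengths of order $T^{1/2}$ are the relevant ones in the nearly integrated, nearly white noise model of Nabeya and Perron (1994). Wardak and Karmakar (2026) analyze deterministic lag lengths of this order. Third, Maillard (2021) approximates a cross-validation criterion for density estimation, near its optimum, by a convex function plus a time-changed Brownian motion. We use the same local viewpoint, together with the cube root arguments of Chernoff (1964) and Kim and Pollard (1990).

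We obtain three results. The first is an expansion of the criterion with remainder essentially $p^2/T+T/p^2$, valid for up to $T^{1-\delta}$ lags. It permits arbitrary unit root frequencies, integration orders, unit circle zeros and neglected trends. The second is the limit law. For a scalar process and AIC it reads
$$
\frac{\hat p-\sqrt{\kappa T}}{(6\kappa T)^{1/3}}\ \xrightarrow{d}\ \mathcal C:=\operatorname*{argmin}_{u\in\mathbb R}\{u^2+\mathbb B(u)\},
$$
where $\mathbb B$ is a two-sided standard Brownian motion and $\kappa$ is a positive integer. The law of $\mathcal C$ is Chernoff's distribution. The third result covers zeros that approach the unit circle, and shows how the square root rate bends toward the logarithmic rate of BW.

Section 2 describes the processes and defines $\kappa$. Section 3 treats an auxiliary autoregression of white noise, Section 4 states the main results and Section 5 concludes. Appendix A contains preliminary lemmas and Appendix B the remaining proofs.

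We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients. The letter $K$ denotes constants that depend on neither $T$ nor the lags. Adapting a notation from random matrix theory, we write $x\prec a$ or $x=O_\prec(a)$ if, for every $\epsilon>0$, the probability that $\|x\|\le T^\epsilon a$ holds simultaneously for all lags under consideration tends to one.

## 2 Definitions and Assumptions

A matrix function with real Taylor coefficients is called *stable* if it is analytic in a neighborhood of the closed unit disc. Let $D(z)$ be a real polynomial with $D(0)=1$ and all its roots on the unit circle. With $L$ the lag operator, let $\mathcal E$ be the space of real sequences annihilated by $D(L)$.

If $Df$ is stable, the Taylor coefficients of $f$ split uniquely as $f_j=f_j^\circ+f_j^\bullet$, where the entries of $f^\circ$ belong to $\mathcal E$ and $f_j^\bullet$ decays geometrically. Define
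$$
f[\varepsilon]_t:=f_0\varepsilon_t+\sum_{j=1}^{t-1}f_j^\circ\varepsilon_{t-j}+\sum_{j=1}^\infty f_j^\bullet\varepsilon_{t-j},\qquad t\ge1. \tag{1}
$$
For stable $f$ this is $f(L)\varepsilon_t$. Comparing coefficients gives $\phi(L)f[\varepsilon]_t=(\phi f)[\varepsilon]_t$ for every polynomial $\phi$ of degree less than $t$.

We observe $y_1,\dots,y_{H_T+T}\in\mathbb R^s$. Sums over $t$ run from $H_T+1$ to $H_T+T$, and $\|x\|_T^2:=\sum_t\|x_t\|^2$. Fix a shift invariant space $\mathcal D\subset\mathcal E$ of deterministic regressors, possibly $\{0\}$. Let $T\hat\Sigma_p$ be the residual sum of squares matrix from the least squares regression of $y_t$ on $y_{t-1},\dots,y_{t-p}$ and $\mathcal D$. The order estimator $\hat p$ is the smallest minimizer of
$$
IC(p):=\log\det\hat\Sigma_p+ps^2\frac{C_T}{T},\qquad 0\le p\le H_T. \tag{2}
$$
AIC has $C_T=2$ and BIC has $C_T=\log T$. Unlike BW, we fit all orders on a common sample, as Ng and Perron (2005) recommend. For bounded $C_T$ such conventions matter.

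**Assumption 1** *The $\varepsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean zero, variance $\Sigma>0$ and finite moments of all orders. Further, $\liminf C_T>1$, $C_T=T^{o(1)}$, and $T^\delta\le H_T\le T^{1-\delta}$ for some $\delta>0$.*

**Assumption 2** *$y_t=\mu_t+k[\varepsilon]_t$, where $\mu\in\mathcal E^s$ and $k=c/D$. The $s\times s$ function $c$ is stable, with $c(0)=I$ and $\det c(z)\ne0$ for $|z|<1$.*

Thus $D(L)y_t=c(L)\varepsilon_t$, and nothing is assumed about $c$ on the unit circle. Common factors of $D$ and $c$ are allowed, so $\mu$ may contain frequencies at which there is no stochastic trend. MFI(1) processes correspond to simple roots of $D$.

Consider the filters that make $y_t$ stationary with mean zero, up to the included regressors:
$$
\mathcal M:=\{\phi\in\mathbb R[z]^{1\times s}:\ \phi k\text{ is stable},\ \phi(L)\mu\in\mathcal D\}.
$$
This is an $\mathbb R[z]$-module containing $D\,\mathbb R[z]^{1\times s}$. Hence $\mathcal M=\mathbb R[z]^{1\times s}A$ for a square polynomial matrix $A$ such that $DA^{-1}$ is polynomial. The matrix $A$ is unique up to a unimodular left factor, and we normalize $A(0)=I$. Put $b:=Ak$. This function is stable, $b(0)=I$, and $\det b$ has no zeros in the open unit disc.

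**Definition 1** *Let $d_1,\dots,d_r$ be the positive exponents in the local Smith forms of $b$ at all points of the unit circle, conjugate points being counted separately. The index of noninvertibility is*
$$
\kappa:=d_1^2+\dots+d_r^2 .
$$

We have $\kappa=0$ exactly when $b^{-1}$ is stable. In the setting of Lemma 1(i) of BW, $b$ may be taken to be their function $\tilde c_\bullet$, and $\kappa=0$ is their Assumption 4.

For a scalar process, let $n_\zeta$ be the order of $k$ at $\zeta$, which is negative at a pole. Let $m_\zeta$ be the order at $\zeta$ of the minimal polynomial that maps $\mu$ into $\mathcal D$. Then $A$ has order $\max(-n_\zeta,m_\zeta)$ at $\zeta$, so
$$
\kappa=\sum_{|\zeta|=1}\max(0,n_\zeta+m_\zeta)^2 .
$$
One superfluous difference, a neglected mean of a stationary invertible process, or a neglected drift of a random walk each give $\kappa=1$. Two superfluous differences give $\kappa=4$. Applying $1-L^S$ to a random walk gives $\kappa=S-1$.

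The bivariate example of BW has $D(z)=1-z$ and, up to normalization,
$$
c(z)=\begin{bmatrix}1&1.5-z\\1-z&0.5z(1-z)\end{bmatrix}.
$$
For $\mu=0$ one finds $A=\operatorname{diag}(1-z,1)$, and $\det b$ has a simple zero at one, so $\kappa=1$. A neglected mean in the second component leads to $b=c$ and $\kappa=4$. Differenced bivariate white noise has $\kappa=2$, although its $\det b$ also has a double zero at one. Thus $\kappa$ cannot be read off the determinant.

For $\kappa>0$ the relevant scales are
$$
\gamma_T:=s^2(C_T-1),\quad \sigma_T^2:=2s^2(2C_T-1),\quad p_T:=\Big(\frac{\kappa T}{\gamma_T}\Big)^{1/2},\quad h_T:=\frac{(\sigma_T^2\kappa T)^{1/3}}{\gamma_T}. \tag{3}
$$
The following alternative to Assumption 2 moves the zeros slightly outside the unit circle.

**Assumption 2′** *$y_t=\mu_t+k[\varepsilon]_t$ with $k(z)=A(z)^{-1}b(e^{-\vartheta}z)$ and $\vartheta=\vartheta_T>0$, where $A$, $b$ and $\mu$ are fixed and:*

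- *$A$ and $DA^{-1}$ are polynomial, $A(0)=I$, and all poles of $A^{-1}$ are simple;*
- *$\mu\in\mathcal E^s$ and $A(L)\mu\in\mathcal D^s$;*
- *$b$ is stable, $b(0)=I$, $\det b(z)\neq0$ for $|z|<1$, and in Definition 1 we have $r\ge1$ and $d_1=\dots=d_r=1$;*
- *$\liminf T^{1/2}\vartheta_T>0$, and $\theta_T:=\vartheta_Tp_T$ is bounded.*

The matrices $A$ and $b$ need not be coprime. Under Assumption 2 we set $\vartheta=\theta_T=0$, so that both cases can be treated together.

Multiplying $y_t$ and $\varepsilon_t$ by $\Sigma^{-1/2}$ changes neither $\hat p$ nor $\kappa$. From now on we take $\Sigma=I$.

## 3 Restricted Autoregressions of White Noise

Lags of a noninvertible process do not reproduce every finite moving average of the innovations. The next lemma describes the obstruction by finitely many linear restrictions. It uses the standard correspondence between matrix polynomials and matrix pairs (Gohberg, Lancaster and Rodman, 1982).

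**Lemma 1** *There is a factorization $b=UB$ with $U$ and $U^{-1}$ stable, $B$ polynomial and $U(0)=B(0)=I$. With $\nu:=\sum_id_i$, there are $W\in\mathbb R^{s\times\nu}$ and $\Lambda\in\mathbb R^{\nu\times\nu}$ such that:*

*(i) $\Lambda$ has eigenvalues of modulus one and Jordan blocks of sizes $d_1,\dots,d_r$, and $W$ is injective on each of its eigenspaces;*

*(ii) with $W_j:=e^{\vartheta j}W\Lambda^j$,*
$$
\mathcal N:=\mathbb R[z]^{1\times s}B(e^{-\vartheta}z)=\Big\{f\in\mathbb R[z]^{1\times s}:\ \sum_{j\ge0}f_jW_j=0\Big\}.
$$

Define the residual variance $\Sigma_p^*$ of the restricted autoregression of $\varepsilon_t$ by
$$
Tv'\Sigma_p^*v:=\min\{\|f(L)\varepsilon\|_T^2:\ f\in\mathcal N,\ f(0)=v',\ \deg f\le p\},\qquad v\in\mathbb R^s. \tag{4}
$$
With $\Gamma_p:=\sum_{j=1}^pW_j'W_j$, the population coefficients of this regression and the trace of its excess variance are
$$
F_{p,j}:=-W\Gamma_p^{-1}W_j',\qquad \lambda_p:=\operatorname{tr}(W\Gamma_p^{-1}W').
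$$
Lemma 2 in Appendix A shows that $\lambda_p=\lambda(p)+O(p^{-2})$, where
$$
\lambda(x):=\frac{2\kappa\vartheta}{e^{2\vartheta x}-1}\quad(\vartheta>0),\qquad \lambda(x):=\frac\kappa x\quad(\vartheta=0).
$$
The random terms are expressed through $\dot\Sigma:=T^{-1}\sum_t\varepsilon_t\varepsilon_t'$ and $G_j:=T^{-1/2}\sum_t\varepsilon_t\varepsilon_{t-j}'$, $j\ge1$. Put
$$
P_{p,j}:=F_{p,j}+\sum_{i=1}^{p-j}F_{p,i}'F_{p,i+j},\qquad
\ell(p):=2T^{1/2}\sum_{j=1}^p\operatorname{tr}(P_{p,j}G_j'),\qquad
\tau_p:=\frac{p^2}T+\frac T{p^2}.
$$
Note that $\tau_p\ge2$. If $\kappa=0$, all terms involving $W$ are absent.

**Theorem 1** *Let Assumption 1 and either Assumption 2 or 2′ hold, and let $\eta>0$. Uniformly in $T^\eta\le p\le T^{1-\eta}$,*
$$
T\log\det\Sigma_p^*=T\log\det\dot\Sigma+T\lambda(p)+\ell(p)-\sum_{j=1}^p\|G_j\|_F^2+O_\prec(\tau_p). \tag{5}
$$

## 4 Order Estimation for Noninvertible Processes

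As in BW, we separate the stationary from the nonstationary regressors and enclose the regression of interest between two simpler ones. Here these are the restricted regressions (4), with about $(\log T)^2$ fewer or more lags. The enclosure eliminates the short-run dynamics, and the nonstationary regressors turn out to affect only the remainder.

**Theorem 2** *Under the assumptions of Theorem 1, uniformly in $T^\eta\le p\le H_T$,*
$$
T\{IC(p)-\log\det\dot\Sigma\}=T\lambda(p)+\gamma_Tp+\ell(p)-\sum_{j=1}^p(\|G_j\|_F^2-s^2)+O_\prec(\tau_p). \tag{6}
$$

The remainder is smallest at lags of order $T^{1/2}$, which is where the minimum lies. This leads to the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) If $\kappa=0$, then $\mathbb P\{\hat p\le T^{2/5}\}\to1$. If $\kappa>0$, then $\hat p/\min(H_T,p_T)\to1$ in probability.*

*(ii) If $\kappa>0$ and $\liminf H_T/p_T>1$, then*
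$$
\frac{\hat p-p_T}{h_T}\ \xrightarrow{d}\ \mathcal C .
$$

For AIC and BIC, part (ii) becomes
$$
\frac{\hat p_{AIC}-\sqrt{\kappa T}/s}{(6\kappa T/s^4)^{1/3}}\xrightarrow{d}\mathcal C,
\qquad
\frac{\hat p_{BIC}-\sqrt{\kappa T/(\log T-1)}\,/s}{\{4\kappa T/(s^4\log^2T)\}^{1/3}}\xrightarrow{d}\mathcal C .
$$
In the invertible VARMA case the leading constant of the BIC order varies continuously with the moving average zeros. Here no continuous parameter survives, even at second order. Given $\kappa$ and $s$, the frequencies, cointegrating relations, sizes of the neglected terms and distribution of the innovations are all irrelevant.

Part (i) has two immediate consequences.

**Corollary 1** *Let Assumptions 1 and 2 hold.*

*(i) If $C_TH_T^2/T\to\infty$, the integer nearest to $s^2(C_T-1)\hat p^2/T$ equals $\kappa$ with probability tending to one. This includes the case $\kappa=0$.*

*(ii) If $\kappa>0$ and $H_T=o((T/\log T)^{1/2})$, as in BW, then $\hat p/H_T\to1$ in probability for both AIC and BIC.*

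Under the customary upper bound, the selected order therefore merely reproduces that bound. Under a larger one it identifies $\kappa$. The identification is slow, since $h_T/p_T=T^{-1/6+o(1)}$.

The phenomenon is not confined to the thin set itself.

**Theorem 4** *Let Assumptions 1 and 2′ hold, and put*
$$
p_T^*:=p_T\frac{\operatorname{arsinh}\theta_T}{\theta_T},\qquad h_T^*:=\frac{h_T}{(1+\theta_T^2)^{1/3}}.
$$
*If $\liminf H_T/p_T^*>1$, then $(\hat p-p_T^*)/h_T^*\xrightarrow{d}\mathcal C$.*

An example is $(1-L)y_t=(1-e^{-\theta/\sqrt T}L)\varepsilon_t$ with $\theta>0$, the nearly white noise model with an exact autoregressive unit root. The lag length chosen by AIC in the augmented Dickey–Fuller regression then satisfies
$$
\Big(\frac{1+\theta^2}{6T}\Big)^{1/3}\Big(\hat p_{AIC}-\frac{\operatorname{arsinh}\theta}{\theta}\sqrt T\Big)\xrightarrow{d}\mathcal C .
$$
A fixed $\vartheta=\log\rho_0$ lies outside the scope of Theorem 4. Inserting it formally gives $p_T^*\sim\log T/(2\log\rho_0)$, the rate in Corollary 1(iii) of BW.

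## 5 Summary and Conclusions

Unit circle zeros and neglected deterministic terms affect lag selection in the same way. Both impose linear restrictions on an autoregression of the innovations, and the Jordan structure of these restrictions defines the integer $\kappa$. This integer fixes the center and scale of the selected order, whose limit law is Chernoff's distribution. The same law holds, with explicit changes of center and scale, for zeros at distance of order $T^{-1/2}$ from the circle.

Our conditions on the unit circle are weaker than those of BW, but we require independent innovations with all moments and geometrically decaying short-run dynamics. We have not treated martingale difference innovations, zeros of higher partial multiplicity that approach the circle, or the modified criteria of Ng and Perron (2001).

## References

Babayan, N. M. and M. S. Ginovyan (2022). Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603.

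Bauer, D. and M. Wagner (n.d.). Autoregressive approximations of multiple frequency I(1) processes. Manuscript.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley.

Chan, N. H. and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.* 16, 367–401.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 31–41.

Gohberg, I., P. Lancaster and L. Rodman (1982). *Matrix Polynomials.* Academic Press.

Hannan, E. J. and M. Deistler (1988). *The Statistical Theory of Linear Systems.* Wiley.

Ing, C.-K., C.-Y. Sin and S.-H. Yu (2012). Model selection for integrated autoregressive processes of infinite order. *J. Multivariate Anal.* 106, 57–71.

Ing, C.-K. and C.-Z. Wei (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33, 2423–2474.

Jirak, M. and G. Köstenberger (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

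Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Nabeya, S. and P. Perron (1994). Local asymptotic distribution related to the AR(1) model with dependent errors. *J. Econometrics* 62, 229–264.

Ng, S. and P. Perron (2001). Lag length selection and the construction of unit root tests with good size and power. *Econometrica* 69, 1519–1554.

Ng, S. and P. Perron (2005). A note on the selection of time series models. *Oxford Bull. Econ. Statist.* 67, 115–134.

Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Ann. Inst. Statist. Math.* 59, 697–725.

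Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* 63, 117–126.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8, 147–164.

Tsay, R. S. (1984). Order selection in nonstationary autoregressive models. *Ann. Statist.* 12, 1425–1433.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Wardak, A. and S. Karmakar (2026). A characterization of the M-tests under nearly integrated nearly white noise. arXiv:2609.30504.

Widom, H. (1973). Toeplitz determinants with singular generating functions. *Amer. J. Math.* 95, 333–383.

## A Preliminaries

The assumptions of Theorem 1 are in force, $T$ is large and $T^\eta\le p\le T^{1-\eta}$. Inequalities between random quantities hold with probability tending to one, simultaneously in $p$.

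**Lemma 2** *Put $\rho_p:=F_{p,p}=P_{p,p}$. Then:*

*(i) $\|\Gamma_p^{-1}\|\le K/p$ and $\lambda_p=\lambda(p)+O(p^{-2})$.*

*(ii) $\|F_{p,j}\|\le K/p$ and $\|F_{p+1,j}-F_{p,j}\|\le K/p^2$ for $1\le j\le p+1$. The same bounds hold for $P_{p,j}$, $1\le j\le p$.*

*(iii) $\lambda_p-\lambda_{p+1}=\|\rho_{p+1}\|_F^2+O(p^{-3})$.*

**Proof:** We use the identity
$$
\Gamma_p^{-1}-\Gamma_{p+1}^{-1}=\Gamma_p^{-1}W_{p+1}'W_{p+1}\Gamma_{p+1}^{-1}. \tag{7}
$$

First let $\vartheta=0$. Choose Jordan chains $v_{i,a}$, $0\le a<d_i$, with $\Lambda v_{i,a}=\zeta_i(v_{i,a}+v_{i,a-1})$ and $v_{i,-1}=0$. Put $e_i:=Wv_{i,0}$, and let $V$ have columns $a!\,p^{-a}v_{i,a}$, so that $\|V\|\le K$. Since $\Lambda^jv_{i,a}=\zeta_i^j\sum_{n\le a}\binom jnv_{i,a-n}$, the columns of $W_jV$ are
$$
\zeta_i^j(j/p)^ae_i+O(1/p),\qquad 0\le j\le p+1 .
$$
Using Riemann sums for equal eigenvalues and summation by parts for distinct ones, we get $p^{-1}V^*\Gamma_pV=\Xi+O(1/p)$. The matrix $\Xi$ is block diagonal. Its block for the eigenvalue $\zeta$ is the Gram matrix in $L^2([0,1],\mathbb C^s)$ of the functions $x^ae_i$ with $\zeta_i=\zeta$ and $a<d_i$.

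By Lemma 1(i), $\Xi>0$. Hence $\|\Gamma_p^{-1}\|\le K/p$, and $\|W_i\Gamma_p^{-1}W_j'\|\le K/p$ for $0\le i,j\le p+1$. Together with (7), this proves the bounds on $F_{p,j}$.

Moreover, $p\lambda_p=\sum\|\varphi(0)\|^2+O(1/p)$, where $\varphi$ runs through an orthonormal basis of the span of these functions for each $\zeta$. Order the chains for $\zeta$ by decreasing length and apply Gram–Schmidt to their vectors $e_i$. This leaves the span unchanged. Multiplying the resulting vectors by the orthonormal Legendre polynomials on $[0,1]$ gives an orthonormal basis. The polynomial of degree $a$ has squared value $2a+1$ at zero, so
$$
\sum\|\varphi(0)\|^2=\sum_i\sum_{a<d_i}(2a+1)=\kappa .
$$

Now let $\vartheta>0$, so that $\Lambda$ is diagonalizable and $\nu=\kappa$. Choose a basis $V$ of eigenvectors whose images under $W$ are orthonormal within each eigenspace. Summing geometric series gives $V^*\Gamma_pV=n_pI+O(e^{2\vartheta p})$, with $n_p:=\sum_{j=1}^pe^{2\vartheta j}$. We have
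$$
e^{2\vartheta p}/n_p\le K(\vartheta+1/p)\to0,\qquad n_p\ge(p/4)e^{3\vartheta p/2}.
$$
Therefore $\|\Gamma_p^{-1}\|\le K/n_p$ and $\|F_{p,j}\|\le Ke^{\vartheta p}/n_p\le K/p$. By (7), $\|F_{p+1,j}-F_{p,j}\|\le Ke^{3\vartheta p}/n_p^2\le K/p^2$. Also
$$
\lambda_p=\frac{\kappa}{n_p}+O\Big(\frac{e^{2\vartheta p}}{n_p^2}\Big)=\kappa\frac{1-e^{-2\vartheta}}{e^{2\vartheta p}-1}+O(p^{-2})=\lambda(p)+O(p^{-2}).
$$

In both cases the bounds on $P_{p,j}$ follow from those on $F_{p,j}$. Finally, (7) gives $\lambda_p-\lambda_{p+1}=\operatorname{tr}(F_{p,p+1}\rho_{p+1}')$, which implies (iii). □

Denote the entries of $G_1,G_2,\dots$ by $g_\alpha$, and call $j$ the lag of an entry of $G_j$. Let $\tilde g_\alpha$ be independent standard normal variables.

**Lemma 3** *(i) Every polynomial $\Pi$ of degree at most $n$ in the innovations satisfies $\|\Pi\|_{L^a}\le K_{n,a}\|\Pi\|_{L^2}$ for $a\ge2$. Hence $\Pi\prec\|\Pi\|_{L^2}$ uniformly over any family of at most $T^K$ such polynomials.*

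*(ii) The $g_\alpha$ are centered and orthonormal. Their joint cumulants of order $n$ are $O(T^{1-n/2})$, uniformly in the indices. A third cumulant vanishes unless the three lags are equal or one is the sum of the other two.*

*(iii) For a homogeneous polynomial $\Pi$ of fixed degree with coefficients $a_\iota$,*
$$
\|\Pi(g)\|_{L^2}\le\|\Pi(\tilde g)\|_{L^2}+KT^{-1/2}\sum_\iota|a_\iota| .
$$

**Proof:** Part (i) is the usual hypercontractivity bound, and we use induction on $n$. Let $1,\varphi_1,\dots,\varphi_M$ be an orthonormal basis of the polynomials of degree at most $n$ in one innovation. The martingale differences of $\Pi$ have the form $\Delta_t=\sum_i\varphi_i(\varepsilon_t)\Pi_{t,i}$, where $\Pi_{t,i}$ has degree at most $n-1$ and involves only earlier innovations. By independence and the induction hypothesis, $\|\Delta_t\|_{L^a}\le K\|\Delta_t\|_{L^2}$. The inequalities of Burkholder and Minkowski give $\|\Pi-\mathbb E\Pi\|_{L^a}^2\le K\sum\|\Delta_t\|_{L^a}^2\le K\|\Pi\|_{L^2}^2$. The second claim follows from Markov's inequality and a union bound.

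For (ii), associate the edge $\{t,t-j\}$ with an entry of $\varepsilon_t\varepsilon_{t-j}'$. A joint cumulant of $n$ such entries vanishes unless their edges form a connected graph. For given lags, $O(T)$ choices of the times have this property. A joint moment vanishes if some vertex has degree one. Two edges must therefore coincide, and three edges must coincide or form a triangle.

By (ii), each moment of fixed even order of the $g_\alpha$ differs from its Gaussian counterpart by $O(1/T)$. Expanding $\mathbb E\,\Pi(g)^2$ proves (iii). □

In particular, for nonrandom matrices $M_j$ and sets $\mathcal I$ of at most $T$ lags,
$$
\Big\|\sum_j\operatorname{tr}(M_jG_j')\Big\|_{L^2}^2=\sum_j\|M_j\|_F^2,\qquad
\Big\|\sum_{j\in\mathcal I}(\|G_j\|_F^2-s^2)\Big\|_{L^2}^2\le K|\mathcal I|. \tag{8}
$$
With Lemma 2(ii) this gives
$$
\ell(p)\prec(T/p)^{1/2},\qquad
\ell(p)-\ell(p-1)=2T^{1/2}\operatorname{tr}(\rho_pG_p')+O_\prec(T^{1/2}p^{-3/2}). \tag{9}
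$$

Let $Y$ and $X$ have rows $\varepsilon_t'$ and $(\varepsilon_{t-1}',\dots,\varepsilon_{t-p}')$. Put $\hat R:=X'X/T$ and $G:=[G_1,\dots,G_p]$. With $G_0:=T^{1/2}(\dot\Sigma-I)$ and $G_{-j}:=G_j'$, let $E$ be the block Toeplitz matrix with blocks $T^{-1/2}G_{j-i}$, $1\le i,j\le p$.

**Lemma 4** *(i) $E\prec(p/T)^{1/2}$ and $\hat R=I+E+O_\prec(p/T)$. Likewise, $T^{-1}[Y,X]'[Y,X]-I\prec(p/T)^{1/2}$.*

*(ii) For nonrandom $Q\in\mathbb R^{ps\times\nu}$ with orthonormal columns,*
$$
G\prec p^{1/2},\qquad GQ\prec1,\qquad GEQ\prec(p\tau_p/T)^{1/2},\qquad \operatorname{tr}(GEG')\prec\tau_p .
$$

**Proof:** (i) The norm of a block Toeplitz matrix is at most the supremum of its symbol. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $T$ is at most twice its maximum on a grid of $KT$ points. At each point the symbol of $E$ has $L^2$ norm $O((p/T)^{1/2})$, so Lemma 3(i) bounds $E$.

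Shifting the summation limits shows that $T(\hat R-I-E)=V_1'V_1-V_2'V_2$. Here $V_1$ and $V_2$ have blocks $\varepsilon_{n+u-i}'\mathbb I(u\le i)$, $1\le u,i\le p$, with $n=H_T$ and $n=H_T+T$ respectively. They are block Toeplitz, and the same argument gives $V_1,V_2\prec p^{1/2}$. Including lag zero changes nothing in these arguments.

(ii) The first two bounds follow from Lemma 3. With $Q_j$ the blocks of $Q$,
$$
T^{1/2}GEQ=\sum_{i,j}G_iG_{j-i}Q_j,\qquad T^{1/2}\operatorname{tr}(GEG')=\sum_{i,j}\operatorname{tr}(G_iG_{j-i}G_j').
$$
Since $G_0\prec1$, the terms with $i=j$ contribute $O_\prec(p^{1/2})$ and $O_\prec(p)$, respectively.

Each entry of the rest of the first sum is a quadratic form $\sum a_{\alpha\beta}g_\alpha g_\beta$. From $\sum_j\|Q_j\|_F^2=\nu$ we obtain
$$
\sum a_{\alpha\beta}^2\le Kp,\qquad \sum|a_{\alpha\alpha}|\le Kp^{1/2},\qquad \sum|a_{\alpha\beta}|\le Kp^{3/2},
$$
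because diagonal terms require $j=2i$. By Lemma 3(iii), its $L^2$ norm is at most $K(p^{1/2}+p^{3/2}T^{-1/2})\le K(p\tau_p)^{1/2}$.

The rest of the second sum consists of $O(p^2)$ cubic monomials with lags of the form $(i,l,i+l)$. For Gaussian variables, two such monomials are orthogonal unless their lags agree up to order. By Lemma 3(iii), the $L^2$ norm is at most $K(p+p^2T^{-1/2})\le KT^{1/2}\tau_p$. Lemma 3(i) completes the proof. □

For each root $\zeta$ of $D$ and each $a\ge0$ less than its multiplicity, consider the sequences
$$
T^{-a-1/2}t^a\zeta^t\qquad\text{and}\qquad T^{-a-1}\sum_{j=1}^{t-1}j^a\zeta^j\varepsilon_{t-j}.
$$
Let $\mathcal Z$ be the matrix whose columns are their components over the estimation sample.

**Lemma 5** *$(\mathcal Z^*\mathcal Z)^{-1}=O_P(1)$, and the entries of $[Y,X]'\mathcal Z$ are uniformly $O_\prec(1)$.*

**Proof:** The first claim follows along the lines of Chan and Wei (1988). By the functional central limit theorem, the processes $T^{-1/2}\sum_{1\le i\le Tu}\zeta^{-i}\varepsilon_i$ converge jointly to real or complex Brownian motions $\mathbb B_\zeta$ with $[\mathbb B_\zeta,\mathbb B_\zeta^*]_u=uI$. Each column of $\mathcal Z$ therefore has the form $T^{-1/2}\zeta^t\varphi_T(t/T)$, where the $\varphi_T$ converge jointly in distribution, uniformly on compacts, to the functions $u^a$ and the components of $\int_0^u(u-v)^a\,d\mathbb B_\zeta(v)$.

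The limits are continuous. Approximation by step functions thus shows that inner products for distinct roots tend to zero. Since $H_T/T\to0$, the block of $\mathcal Z^*\mathcal Z$ for $\zeta$ converges to the Gram matrix of the limit functions on $[0,1]$.

These functions are almost surely linearly independent. Otherwise, differentiating a linear relation sufficiently often would make a nonzero combination of the components of $\mathbb B_\zeta$ continuously differentiable, which contradicts its quadratic variation.

Each entry of $[Y,X]'\mathcal Z$ involves $O(T)$ innovations. It is either a linear form with coefficients $O(T^{-1/2})$ or a quadratic form with coefficients $O(T^{-1})$. Its $L^2$ norm is therefore bounded, and Lemma 3(i) applies. □

**Lemma 6** *Let $p_0=T^{1/2+o(1)}$ and $h=T^{1/3+o(1)}$. Consider*
$$
\Pi=\sum_\alpha\{x_\alpha g_\alpha+x_\alpha^\circ(g_\alpha^2-1)\},
$$
*summed over the $\alpha$ with lag within $Kh$ of $p_0$. If $|x_\alpha|+|x_\alpha^\circ|\le Kh^{-1/2}$ and $\sum_\alpha\{x_\alpha^2+2(x_\alpha^\circ)^2\}\to v$, then $\Pi\xrightarrow{d}N(0,v)$.*

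**Proof:** The cumulant of $\Pi$ of order $n\ge2$ is a sum of terms $\operatorname{cum}(g_{\alpha_1}^{e_1},\dots,g_{\alpha_n}^{e_n})$, with $e_i\in\{1,2\}$ and weights $O(h^{-n/2})$. Arrange the factors in $n$ rows. By the formula of Leonov and Shiryaev (1959), each term is the sum, over all partitions of the factors that connect the rows, of the product of the cumulants of the blocks. Fix the exponents and a partition. Singleton blocks contribute zero.

No lag in the window is the sum of two others. By Lemma 3(ii), blocks of size two or three therefore force equal lags. If these blocks link the rows into $n_0$ classes, only $O(h^{n_0})$ index tuples contribute.

Suppose that $n_1>0$ factors lie in blocks of size at least four. The product of cumulants is then $O(T^{-n_1/4})$. By connectedness each class contains one of these factors, so $n_0\le\min(n,n_1)$. The total contribution is
$$
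O(h^{n_0-n/2}T^{-n_1/4})=O\big((h^2/T)^{n_1/4}\big)\to0 .
$$
If instead the largest block has size three, then $n_0=1$ and the contribution is $O(T^{-1/2})$.

The remaining partitions are pairings, and they give exactly the cumulant of $\Pi(\tilde g)$. This is a sum of independent terms. Its variance tends to $v$, and its cumulants of order $n\ge3$ are $O(h^{1-n/2})$. □

## B Proofs of the Theorems

### B.1 Proof of Lemma 1

Let $\chi$ be a real polynomial whose zeros are those of $\det b$ on the unit circle, with the same multiplicities. Then $\chi b^{-1}$ is stable. The polynomial rows $f$ for which $fb^{-1}$ is stable form a module containing $\chi\,\mathbb R[z]^{1\times s}$. This module equals $\mathbb R[z]^{1\times s}B$ for a square polynomial matrix $B$ with $\chi B^{-1}$ polynomial. Thus $\det B$ vanishes only on the circle, and we may take $B(0)=I$. By construction $Bb^{-1}$ is stable.

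Hermite interpolation gives $b=b_1+\chi b_2$ with $b_1$ polynomial and $b_2$ stable. Then $b_1b^{-1}$ is stable, so $b_1B^{-1}$ is polynomial. Hence $U:=bB^{-1}$ is stable, and $B$ has the same local Smith forms on the circle as $b$.

Identify the quotient $\mathbb R[z]^{1\times s}/\mathbb R[z]^{1\times s}B$ with $\mathbb R^{1\times\nu}$. Let $\Lambda$ represent multiplication by $z$, and let the rows of $W$ represent the unit vectors. The elementary divisors of $\Lambda$ are those of $B$, and the class of $f$ is $\sum_jf_jW\Lambda^j$. These classes exhaust $\mathbb R^{1\times\nu}$, so $W$ annihilates no eigenvector of $\Lambda$. This proves (i). Applying the description of the classes to $f(e^\vartheta z)$ proves (ii). □

### B.2 Proof of Theorem 1

Put $Q:=[W_1',\dots,W_p']'\Gamma_p^{-1/2}$ and $w:=W\Gamma_p^{-1/2}$. Then $Q'Q=I$ and $\|w\|\le Kp^{-1/2}$. Problem (4) minimizes $(Y+XF')'(Y+XF')$ subject to $FQ=-w$.

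The unrestricted solution is $\hat F=-T^{-1/2}G\hat R^{-1}$. With $\Omega:=(Q'\hat R^{-1}Q)^{-1}$, the restricted solution is
$$
\tilde F=\hat F-(w+\hat FQ)\Omega Q'\hat R^{-1}. \tag{10}
$$
Writing $u:=G\hat R^{-1}Q$, we obtain
$$
\Delta:=T(\Sigma_p^*-\dot\Sigma)=-G\hat R^{-1}G'+(T^{1/2}w-u)\Omega(T^{1/2}w-u)'.
$$
Lemma 4 gives
$$
\hat R^{-1}=I-E+O_\prec(p/T),\qquad \Omega=I+Q'EQ+O_\prec(p/T),\qquad u=GQ+O_\prec\big((p\tau_p/T)^{1/2}\big).
$$
Let $F_p:=-wQ'=[F_{p,1},\dots,F_{p,p}]$. Then $u\Omega u'\prec\tau_p$ and, up to errors $O_\prec(\tau_p)$,
$$
\begin{aligned}
\operatorname{tr}(G\hat R^{-1}G')&=\|G\|_F^2,\\
T\operatorname{tr}(w\Omega w')&=T\lambda_p+T\operatorname{tr}(F_pEF_p'),\\
-2T^{1/2}\operatorname{tr}(w\Omega u')&=2T^{1/2}\operatorname{tr}(F_pG').
\end{aligned}
$$
The diagonal blocks of $E$ contribute $O_\prec(T^{1/2}/p)$ to $T\operatorname{tr}(F_pEF_p')$. Its other blocks, together with $2T^{1/2}\operatorname{tr}(F_pG')$, give exactly $\ell(p)$. By Lemma 2(i),
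$$
\operatorname{tr}\Delta=T\lambda(p)+\ell(p)-\|G\|_F^2+O_\prec(\tau_p).
$$
Finally, $\Delta\prec p+T/p$ and $\dot\Sigma-I\prec T^{-1/2}$. A Taylor expansion shows that $T\log\det\Sigma_p^*-T\log\det\dot\Sigma$ differs from $\operatorname{tr}\Delta$ by $O_\prec(T^{-1/2}\|\Delta\|+\|\Delta\|^2/T)$, which is $O_\prec(\tau_p)$. □

### B.3 Proof of Theorem 2

In this proof $U$ and $B$ stand for $U(e^{-\vartheta}z)$ and $B(e^{-\vartheta}z)$, so that $Ak=UB$ under either assumption. All coefficient bounds are uniform in $\vartheta$. By the definition of least squares,
$$
Tv'\hat\Sigma_pv=\min\{\|\phi(L)y+d\|_T^2:\ \phi(0)=v',\ \deg\phi\le p,\ d\in\mathcal D\}. \tag{11}
$$
If $\phi=\psi A$ with $\psi$ polynomial, then $\phi(L)y$ equals $(\psi UB)(L)\varepsilon$ up to an element of $\mathcal D$.

*Step 1: Truncation.* Let $m:=\lceil(\log T)^2\rceil$, and let $U_m$ and $V_m$ be the Taylor polynomials of degree $m$ of $U$ and $U^{-1}$. Let $R$ be either $(V_mU-I)B$ or $(U_m^{-1}U-I)B$. In both cases $\sum_j\|R_j\|\le Ke^{-m/K}$. By Markov's inequality, $\max_{0\le i\le2T}\|L^iR(L)\varepsilon\|_T\prec T^{-n}$ for every $n$.

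If $f=\psi B\in\mathcal N$ has degree at most $T$, then $\deg\psi\le\deg f+K$. Also $\sum_j\|\psi_j\|\le T^K\|f\|$, because the coefficients of $B^{-1}$ grow at most polynomially. Hence, simultaneously for all such $f$,
$$
\|(\psi R)(L)\varepsilon\|_T\le T^{-2}\|f\|. \tag{12}
$$

*Step 2: Upper bound.* Let $f=\psi B$ be admissible in (4) at order $p-2m$. Then $\phi:=\psi V_mA$ is admissible in (11), and $\phi k-f=\psi(V_mU-I)B$. Lemma 4(i) gives $\|f\|\le\|f(L)\varepsilon\|_T$. By (12),
$$
\hat\Sigma_p\le(1+T^{-2})^2\,\Sigma_{p-2m}^*. \tag{13}
$$

*Step 3: The nonstationary regressors.* Put $q:=p+2m$. From here on $X$, $Q$, $w$ and the related matrices are taken at order $q$. Choose polynomial rows $\pi_1,\dots,\pi_n$ that form a basis of $\mathbb R[z]^{1\times s}$ modulo $\mathbb R[z]^{1\times s}A$. Subtracting $\pi_i(0)A$, we may assume $\pi_i(0)=0$. Let $z_t$ collect the $\pi_i(L)y_t$ and a basis of $\mathcal D$. By (1),
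$$
z_t=z_t^\circ+\sum_{j\ge1}N_j\varepsilon_{t-j},\qquad\|N_j\|\le Ke^{-j/K},
$$
where $z_t^\circ$ consists of deterministic and stochastic trends. Let $Z^\circ$ have rows $(z_t^\circ)'$. Reading off the coefficients of these trends gives $Z^\circ\beta=\mathcal Z\alpha$, with $\alpha$ linear in $\beta$. We claim that
$$
T^{1/2}\|\beta\|\le K\|\alpha\|. \tag{14}
$$
Write $\beta=(\beta_1',\beta_2')'$, corresponding to a combination $\pi$ of the $\pi_i$ and an element $d\in\mathcal D$.

Under Assumption 2, if all trend coefficients vanish, then $\pi k$ is stable and $\pi(L)\mu+d=0$. Thus $\pi\in\mathcal M$, which forces $\beta=0$. The unnormalized coefficients are therefore a fixed injective linear function of $\beta$. The normalization in $\mathcal Z$ multiplies each of them by at least $T^{1/2}$, and (14) follows.

Under Assumption 2′, the coefficients of the stochastic trends are, up to factors of modulus one, $\operatorname{Res}_\zeta(\pi A^{-1})\,b(e^{-\vartheta}\zeta)$. If all these residues vanish, then $\pi A^{-1}$ is polynomial and $\beta_1=0$. Since all $d_i=1$, we have $\|b(e^{-\vartheta}\zeta)^{-1}\|\le K/\vartheta$. The stochastic trends are normalized by $T$, so
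$$
\|\alpha\|\ge T\vartheta\|\beta_1\|/K\ge T^{1/2}\|\beta_1\|/K .
$$
The deterministic part $\pi(L)\mu+d$ gives $\|\beta_2\|\le K(T^{-1/2}\|\alpha\|+\|\beta_1\|)$. This proves (14) in both cases.

Put $N:=[N_1,\dots,N_m,0,\dots,0]$ and $Z:=Z^\circ+XN'$. Let $M$ be the projection onto the orthogonal complement of the columns of $[Y,X]$. Lemmas 4 and 5 give $(I-M)\mathcal Z\prec(q/T)^{1/2}$. Since $MZ\beta=M\mathcal Z\alpha$, Lemma 5 implies, uniformly in $\beta$,
$$
\|\alpha\|\prec\|MZ\beta\|. \tag{15}
$$

*Step 4: Lower bound.* Let $\Sigma_q^+$ be the residual variance when $Z$ is added to regression (4) at order $q$. Every residual in (11) can be written as $e=(\psi UB)(L)\varepsilon+\beta'z$, with $\psi(0)=v'$ and $\deg\psi\le p+K$. Then $f:=\psi U_mB$ is admissible in (4) at order $q$. Put $e^+:=f(L)\varepsilon+Z\beta$. Applying (12) to $\psi U_m$, and Markov's inequality to the terms $N_j\varepsilon_{t-j}$ with $j>m$, we get
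$$
\|e-e^+\|_T\le T^{-2}(\|f\|+\|\beta\|).
$$
As $Me^+=MZ\beta$, (14) and (15) give $\alpha\prec\|e^+\|_T$ and $\beta\prec T^{-1/2}\|e^+\|_T$. The proof of Lemma 5 shows $\mathcal Z=O_P(1)$, so $Z\beta\prec\|e^+\|_T$. Lemma 4(i) then yields $\|f\|\prec T^{-1/2}\|e^+\|_T$. Consequently
$$
\hat\Sigma_p\ge(1-T^{-2})^2\,\Sigma_q^+. \tag{16}
$$

*Step 5: Removing $Z$.* Let $\hat e:=Y+X\tilde F'$. The regressors of (4) span a subspace of the column space of $X$, so the partitioned regression formula gives
$$
\|T(\Sigma_q^*-\Sigma_q^+)\|\le\sup_{\beta\ne0}\frac{\|\hat e'Z\beta\|^2}{\|MZ\beta\|^2}.
$$
By (10), both $\tilde F$ and $w+\hat FQ$ are $O_\prec(\epsilon_q)$, where $\epsilon_q:=q^{-1/2}+(q/T)^{1/2}$. By Lemma 5,
$$
\hat e'\mathcal Z\prec1+q^{1/2}\epsilon_q\prec\tau_q^{1/2}.
$$
Moreover, $\hat e'X=-T(w+\hat FQ)\Omega Q'$ and $NQ=\sum_{j\le m}N_jW_j\Gamma_q^{-1/2}=O(q^{-1/2})$. Hence
$$
T^{-1/2}\hat e'XN'\prec(T/q)^{1/2}\epsilon_q\prec\tau_q^{1/2}.
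$$
Together with (14) and (15), these bounds give $T(\Sigma_q^*-\Sigma_q^+)\prec\tau_p$.

Since $\Sigma_q^*\to I$ uniformly in probability, (13) and (16) now yield
$$
T\log\det\Sigma_{p+2m}^*-O_\prec(\tau_p)\le T\log\det\hat\Sigma_p\le T\log\det\Sigma_{p-2m}^*+O_\prec(\tau_p).
$$
Apply Theorem 1, with a smaller $\eta$, to both sides. By (9), $|\lambda'(x)|\le\kappa/x^2$ and $G_j\prec1$, the explicit terms in (5) change by $O_\prec(\tau_p)$ per lag. As $m=T^{o(1)}$, (5) also holds for $\hat\Sigma_p$. Adding the penalty gives (6). □

### B.4 Proof of Theorems 3 and 4

Let $J(p)$ denote the left side of (6), and put $L_T(x):=T\lambda(x)+\gamma_Tx$. By (8) and (9),
$$
J(p)=L_T(p)+O_\prec\big((T/p)^{1/2}+p^{1/2}+\tau_p\big). \tag{17}
$$
If $\kappa=0$, then $\lambda$ and $\ell$ vanish, and $J(p)=\gamma_Tp(1+o_P(1))$ uniformly in $T^{0.35}\le p\le H_T$. Comparison with $p=\lceil T^{0.35}\rceil$ proves the first claim of Theorem 3(i), which is trivial if $H_T\le T^{2/5}$.

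From now on $\kappa>0$. Under Assumption 2 we put $p_T^*:=p_T$ and $h_T^*:=h_T$.

*Step 1: First order behavior.* We have
$$
L_T(xp_T)=\gamma_Tp_T\Big(\frac{2\theta_T}{e^{2\theta_Tx}-1}+x\Big), \tag{18}
$$
where the bracket is $1/x+x$ if $\theta_T=0$. The function $L_T$ is strictly convex. Differentiation shows that its minimizer is $p_T^*$ and that
$$
a_T:=\tfrac12L_T''(p_T^*)=\gamma_T(1+\theta_T^2)^{1/2}/p_T .
$$
As $\theta_T$ is bounded, $L_T(p)\ge(p+T/p)/K$. By (17), $J(p)=L_T(p)(1+o_P(1))$ uniformly in $p_1\le p\le H_T$, where $p_1:=\lceil T^{\delta/2}\rceil$.

For $p<p_1$, monotonicity of $\hat\Sigma_p$ gives $J(p)\ge J(p_1)-s^2C_Tp_1\ge T^{1-\delta/2}/K$. On the other hand, $\min_{x\le H_T}L_T(x)\le T^{1-\delta+o(1)}$. Hence $L_T(\hat p)/\min_{x\le H_T}L_T(x)\to1$ in probability. By (18), this implies $\hat p/\min(H_T,p_T^*)\to1$, which completes Theorem 3(i).

*Step 2: Localization.* Let $\liminf H_T/p_T^*>1$ and $p_0:=\lfloor p_T^*\rfloor$. On $[p_0/2,2p_0]$ the remainder in (17) is $O_\prec(T^{1/4})$, while
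$$
L_T(p)-L_T(p_T^*)\ge a_T(p-p_T^*)^2/K .
$$
Since $a_T=T^{-1/2+o(1)}$, it follows that $\hat p-p_0\prec T^{3/8}$. We may therefore restrict attention to the window $|p-p_0|\le T^{2/5}$.

On this window define $S$ by $S(p_0)=0$ and
$$
S(p)-S(p-1)=2T^{1/2}\operatorname{tr}(\rho_pG_p')-(\|G_p\|_F^2-s^2).
$$
Here $\tau_p\prec1$, and the errors in (9) add up to $O_\prec(T^{2/5-1/4})$. Theorem 2 gives
$$
J(p)-J(p_0)=(1+o(1))\,a_T(p-p_0)^2+S(p)+O_\prec(T^{3/20}). \tag{19}
$$
Write $h:=h_T^*$. By (3), $a_Th^2=\sigma_Th^{1/2}=T^{1/6+o(1)}$. Because $3/20<1/6$, the remainder in (19) is negligible on this scale.

*Step 3: Convergence of $S$.* For $i<j$ in the window, Lemma 2 and $-T\lambda'(p_T^*)=\gamma_T$ give
$$
T\sum_{i<l\le j}\|\rho_l\|_F^2=T\{\lambda(i)-\lambda(j)\}+O(\gamma_T)=\gamma_T\{(j-i)(1+o(1))+O(1)\}.
$$
Also $T\|\rho_l\|_F^2\le K\gamma_T$ and $\sigma_T^2=4\gamma_T+2s^2$. Interpolate $S$ linearly and set
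$$
S_T(u):=\frac{S(p_0+uh)}{\sigma_Th^{1/2}}.
$$
Lemma 6, applied to linear combinations of increments, shows that the finite-dimensional distributions of $S_T$ converge to those of $\mathbb B$.

By (8) and Lemma 3(i), $\mathbb E|S(j)-S(i)|^4\le K\sigma_T^4(j-i)^2$. This moment bound implies tightness of $S_T$ on compact intervals, as well as the maximal inequality
$$
\mathbb P\Big\{\max_{|p-p_0|\le n}|S(p)|>x\Big\}\le K\sigma_T^4n^2/x^4 \tag{20}
$$
within the window (Billingsley, 1968, Theorems 12.2 and 12.3). Hence
$$
\frac{J(p_0+\lfloor uh\rfloor)-J(p_0)}{\sigma_Th^{1/2}}\ \xrightarrow{d}\ u^2+\mathbb B(u)
$$
in the topology of uniform convergence on compact sets.

*Step 4: Convergence of the minimizer.* Put $\hat u:=(\hat p-p_0)/h$. With probability tending to one, $\hat p$ lies in the window and the remainder in (19) is at most $\sigma_Th^{1/2}/4$. On this event, if $2^i<|\hat u|\le2^{i+1}$ for some $i\ge0$, then $J(\hat p)\le J(p_0)$ forces $|S(\hat p)|\ge4^{i-1}\sigma_Th^{1/2}$. By (20) this has probability at most $K2^{-6i}$. Summing over large $i$ gives $\hat u=O_P(1)$.

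The limit process $u^2+\mathbb B(u)$ is continuous and has almost surely a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). If processes converge in distribution uniformly on compacts to such a limit, then any tight sequence of their minimizers converges in distribution to its minimizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). Thus $\hat u\xrightarrow{d}\mathcal C$. Since $|p_0-p_T^*|\le1=o(h)$, Theorems 3(ii) and 4 follow. □
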